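# Bootstrapping the Covariate Shift at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We return to discounted COP-TD, the rule proposed by Gelada and Bellemare (2019) for learning state distribution ratios off-policy. Their projected operator is known to contract only when the discount $\gamma$ lies below a threshold set by a concentration coefficient. Recent work based on Kullback–Leibler projections allows every $\gamma<1$, but its iterates need not converge when the true ratio lies outside the model. We remove both restrictions for linear approximation by dividing each update by a suitable norm of the feature vector. The projected one-step operator then contracts for every $\gamma<1$, every pair of policies and arbitrary features. With $k$ features, its fixed point is within a factor $1+\sqrt k(1+\gamma)/(1-\gamma)$ of the best approximation in total variation. A limiting norm also gives convergence without discounting. For $\gamma<1$, we show how to learn suitable weights from polynomially many transitions and bound the error of the resulting online rule. Lower bounds show that the weights must depend on the target policy, that the approximation factor is optimal up to a constant for weights of this kind, and that the leading statistical term is minimax optimal.

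## Introduction

An agent that learns off-policy sees states with the wrong frequencies. The covariate shift approach estimates the ratio between the target and behavior state distributions and uses it to correct the data (Hallak and Mannor 2017). The ratio is itself learned off-policy, by bootstrapping and with function approximation, so the correction is exposed to the very instability it is meant to cure.

Gelada and Bellemare (2019) responded by discounting the ratio update. Their main theorem gives the projected $n$-step operator the Lipschitz constant $\gamma^n\sqrt{K_{\pi,\mu,n}}$, where $K_{\pi,\mu,n}$ measures the mismatch between the policies. A large mismatch therefore calls for a small discount, which corrects little, or for long products of importance weights. They leave open which distribution should be used to train the ratio.

The strongest subsequent guarantee we know of is that of van der Laan and Kallus (2026). Their iteration approaches the true ratio for every $\gamma<1$ if the model contains it. Otherwise it is only guaranteed to approach a neighborhood of the ratio, and we will see that it can oscillate forever.

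This paper shows that a training distribution determined by one $k\times k$ matrix replaces $K_{\pi,\mu,n}$ by $1$. No assumption relates the features to the ratio or to the dynamics. At the price of a slightly larger modulus, we also obtain an approximation bound free of concentration coefficients, and we can learn the distribution from data.

## Background

We consider a finite Markov Decision Process with states $\mathcal S$, a behavior policy $\mu$ with stationary distribution $d_\mu>0$, and a target policy $\pi$ with transition matrix $P_\pi$. We assume $\mu(a|s)>0$ whenever $\pi(a|s)>0$. A *transition* is a draw $s\sim d_\mu$, $a\sim\mu(\cdot|s)$, $s'\sim P(\cdot|s,a)$, so that $s'\sim d_\mu$ as well. Its importance weight $\rho=\pi(a|s)/\mu(a|s)$ satisfies $\mathbb E[\rho\,|\,s]=1$.

For $f\in\mathbb R^{\mathcal S}$ we write $\mathbb Ef=\sum_s d_\mu(s)f(s)$ and $\|f\|_1=\mathbb E|f|$. The distance $\|\cdot\|_1$ between two ratios is twice the total variation distance between the distributions they describe. The all-ones vector is $e$. Vectors in $\mathbb R^k$ carry the Euclidean norm, and matrices carry the Frobenius norm and inner product.

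The COP operator is $(Yc)(s')=\sum_s d_\mu(s)P_\pi(s'|s)c(s)/d_\mu(s')$. From the definition,
$$\mathbb E[g\,Yf]=\mathbb E[\rho f(s)g(s')],\qquad \|Yf\|_1\le\|f\|_1. \tag{1}$$
The discounted operator is
$$Y_\gamma c=\gamma Yc+(1-\gamma)c_0,$$
where the *reset* $c_0$ is nonnegative with $\mathbb Ec_0=1$. Gelada and Bellemare write $\hat\gamma$ for our $\gamma$ and take $c_0=e$. For $\gamma<1$ the operator has a unique fixed point $c^*$, the discounted ratio.

### Ratio Learning with Linear Approximation

The features $\phi(s)\in\mathbb R^k$ are the rows of a matrix $\Phi$ of rank $k$, with column span $F$. We assume $0<\|\phi(s)\|\le1$, which can be arranged by rescaling and, if necessary, adding a constant feature. The model is any nonempty closed convex set $\mathcal C\subseteq F$, such as $F$ itself or its nonnegative, normalized elements.

Two quantities enter our sample sizes, but not our contraction or approximation bounds:
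$$\lambda=\min_{\|x\|=1}\|\Phi x\|_1\in(0,1],\qquad \chi=\mathbb E\rho^2\ge1 .$$
They may be replaced throughout by a positive lower bound and an upper bound, respectively.

A *priority* is a function $v:\mathcal S\to(0,\infty)$. It defines the inner product $\langle f,g\rangle_v=\mathbb E[vfg]$, the norm $\|\cdot\|_v$, and the projection $\Pi_v$ onto $\mathcal C$. Theorem 4 of Gelada and Bellemare concerns $v=e$, with
$$K_{\pi,\mu,n}=\max_{s'}\sum_s\frac{d_\mu(s)}{d_\mu(s')}P_\pi^n(s'|s).$$

## Approaches to Stable Ratio Learning

One line of work replaces bootstrapping by a saddle-point problem (Liu et al. 2018; Nachum et al. 2019; Uehara, Huang, and Jiang 2020). GradientDICE, for example, converges with linear features (Zhang, Liu, and Whiteson 2020). Accuracy guarantees for such methods typically require a critic class rich enough to detect the relevant residuals.

Fitted occupancy-ratio evaluation, or FORE (van der Laan and Kallus 2026), keeps the bootstrap and projects in Kullback–Leibler (KL) divergence onto a convex class of log-ratios. Each step multiplies the KL error by $\gamma$ and adds a multiple of the approximation error. The multiple depends on a uniform bound on the log-ratios. Van der Laan, Syrgkanis, and Kallus (2026) prove a related inequality for selection among finitely many ratios.

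Two small examples show what is missing from both projections. The first adapts a construction of Tsitsiklis and Van Roy (1996).

**Proposition 1.** *Let $c_0=e$.*

*(a) There is a two-state problem with one feature in which the fixed point of $\Pi_eY_\gamma$ on $\mathcal C=F$ is unbounded as $\gamma\to5/6$.*

*(b) There is a four-state problem with a model $c_\theta\propto\exp(\theta s)$, $|\theta|\le1$, in which the KL-projected iteration fails to converge for every $\gamma\in(5/6,1)$ and every initial $\theta\neq0$.*

By part (a), solving the unweighted equation with a more stable algorithm would not be enough. We change the priority instead. For value functions, this idea underlies emphatic TD (Sutton, Mahmood, and White 2016) and the method of Kolter (2011), who searches for a distribution satisfying a matrix inequality (see also Roderick et al. 2023). For ratios, it faces two obstacles.

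**The obvious priority is unavailable.** If $P_\pi$ is ergodic with stationary distribution $d_\pi$, then $Y$ is nonexpansive for $v=d_\mu/d_\pi$. Using this priority requires the ratio that we set out to learn.

**Free priorities do not generalize.** A search over one weight per state grows with $|\mathcal S|$. We need a small family that always contains a good priority.

## A Balanced COP-TD

### The Balance Equation

**Definition 1.** For $c_0=e$ and $\mathcal C=F$, the discounted COP-TD rule with priority $v$ is
$$w\leftarrow w+\alpha\,v(s')\,\delta(w)\,\phi(s'),\qquad \delta(w)=\gamma\rho\,\phi(s)^\top w+(1-\gamma)-\phi(s')^\top w. \tag{2}$$

The stationary points of this rule are the fixed points of $\Pi_vY_\gamma$. We will look for priorities with the following property.

**Definition 2.** For $\beta\in[0,1]$, let
$$Q_v(g,f)=\|g\|_v^2+\|f\|_v^2-2\sqrt\beta\,\langle g,Yf\rangle_v .$$
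The priority $v$ is *$(\beta,\Gamma)$-balanced* if
$$Q_v(g,f)\ge\frac{\mathbb E[1/v]}{\Gamma}\,\|vg\|_\infty^2\qquad\text{for all }g\in F,\ f\in\mathbb R^{\mathcal S}.$$

Nonnegativity of $Q_v$ will give contraction, and the margin on the right will give accuracy.

For a positive semidefinite $k\times k$ matrix $M$, set
$$m(s)=\sqrt{\phi(s)^\top M\phi(s)},\qquad v_M=1/m,\qquad \psi=\phi/m,$$
provided $m>0$ everywhere. Define the symmetric matrix
$$B_\beta(M)=\mathbb E\big[(m(s')-\beta\rho\,m(s))\,\psi(s')\psi(s')^\top\big].$$
The scalar factor here is, up to sign, a COP-TD error for $m$ with no reset term. The same matrix controls the stability of every function in $F$.

**Lemma 1.** *For $v=v_M$, $g=\Phi x$ and any $f\in\mathbb R^{\mathcal S}$,*
$$Q_v(g,f)=x^\top B_\beta(M)x+\mathbb E\Big[\rho\,m(s)\big((vf)(s)-\sqrt\beta\,(vg)(s')\big)^2\Big].$$

**Proposition 2.** *For every $\beta\in[0,1)$, the balance equation*
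$$B_\beta(M)=M^{-1} \tag{3}$$
*has a solution $M\succeq I$. Every positive definite solution has $\mathbb Em=k/(1-\beta)$, and $v_M$ is $(\beta,k/(1-\beta))$-balanced.*

At $\beta=0$, equation (3) defines the $L_1$ change of density of Lewis (1978), familiar in algorithms as Lewis weights (Cohen and Peng 2015). Changing density to make an $L_1$ operator bounded on $L_2$ is also classical (Johnson and Jones 1978). The term in $\beta$ is our addition. It adapts Lewis's finite-dimensional family to the operator as well as to the subspace.

### Contraction with Linear Function Approximation

We can now state the main result.

**Theorem 1.** *Let $v$ be $(\beta,\Gamma)$-balanced with $\beta\in(0,1)$, and suppose $\kappa:=\gamma/\sqrt\beta<1$.*

*(a) $\Pi_vY_\gamma$ is a $\kappa$-contraction on $(\mathbb R^{\mathcal S},\|\cdot\|_v)$.*

*(b) Its unique fixed point $\hat c$ satisfies*
$$\|\hat c-c^*\|_1\le\Big(1+(1+\gamma)\sqrt{\tfrac{\Gamma}{1-\kappa^2}}\Big)\min_{c\in\mathcal C}\|c-c^*\|_1 .$$

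*(c) If $\mathcal C=F$, then also $\|\hat c-c^*\|_v\le(1-\kappa^2)^{-1/2}\min_{c\in F}\|c-c^*\|_v$.*

*In particular, for every $\gamma\in(0,1)$, solving (3) with $\beta=\gamma$ gives a $\sqrt\gamma$-contraction with*
$$\|\hat c-c^*\|_1\le\Big(1+\frac{1+\gamma}{1-\gamma}\sqrt k\Big)\min_{c\in\mathcal C}\|c-c^*\|_1. \tag{4}$$

The factor in (4) does not involve the policies, the number of states, the conditioning of the features or the size of the ratio. One priority serves all models $\mathcal C\subseteq F$ and all resets. For policy evaluation, (4) bounds the error of $\mathbb E[\hat c\,r]$ simultaneously for all rewards with $|r|\le1$.

FORE uses a different loss, allows infinite-dimensional classes, and has no dimension factor in its approximation term, so (4) does not subsume its bound. What Theorem 1 adds is contraction to a unique limit under arbitrary misspecification, with no bound on log-ratios.

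Letting $\beta\to1$ gives the exact modulus. It also reaches the undiscounted operator, to which the argument of Gelada and Bellemare does not apply.

**Theorem 2.** *Suppose $P_\pi$ is irreducible and aperiodic. There is $M\succeq0$ with $m>0$ such that the following hold for $v=v_M$.*

*(a) $\Pi_vY_\gamma$ is $\gamma$-Lipschitz in $\|\cdot\|_v$ for all $\gamma\in[0,1]$.*

*(b) If $\mathbb Ec=1$ for all $c\in\mathcal C$, some power of $\Pi_vY$ is a contraction. Hence the iterates of $\Pi_vY$ converge geometrically to a unique fixed point, which is $d_\pi/d_\mu$ whenever this ratio lies in $\mathcal C$.*

Applying (a) to $n$-step transitions gives a priority for which $\Pi_vY_\gamma^n$ has modulus $\gamma^n$, in place of $\gamma^n\sqrt{K_{\pi,\mu,n}}$. No smaller modulus is possible in general, because $d_\pi/d_\mu$ is an eigenvector of $Y$ with eigenvalue $1$ and may lie in $F$.

Hallak and Mannor (2017, Theorem 2) state an asymptotic result for undiscounted COP-TD with nonnegative features and weights confined to a simplex. Part (b) allows arbitrary features and gives a geometric rate for the operator.

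### Learning the Priority

A single transition gives an unbiased estimate of $B_\beta(M)$. This suggests starting from $M_0=I$ and iterating
$$M_{t+1}=M_t+\eta\Big[M_t^{-1}+\big(\beta\rho_t\,m_t(s_t)-m_t(s_t')\big)\psi_t(s_t')\psi_t(s_t')^\top\Big], \tag{5}$$
where $m_t$ and $\psi_t$ are computed from $M_t$. The rule needs no projection. We do not claim that $M_t$ converges. Since $Q_v$ is linear in $v$, it is enough to average the priorities.

**Theorem 3.** *Let $\beta\in(0,1)$, $R=k^2/((1-\beta)^2\lambda^2)$ and $T\ge16R^2$. Run (5) on $T$ independent transitions with $\eta=16R^2/T$, and let $\bar v=\frac1T\sum_{t<T}v_{M_t}$. With probability at least $1-3000\chi R^3/T$, the priority $\bar v$ is $(\beta,4k/(1-\beta))$-balanced, and*
$$\mathbb E[1/\bar v]\le\frac{2k}{1-\beta},\qquad \max_s\bar v(s)\|\phi(s)\|\le1 .$$

A finite sample thus yields an exact contraction. With $\beta=\gamma$, bound (4) holds with $2\sqrt k$ in place of $\sqrt k$. The priority can then be frozen and used online.

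**Theorem 4.** *Let $\gamma\in(0,1)$, $c_0=e$ and $\mathcal C=F$, and let $v$ satisfy the conclusions of Theorem 3 with $\beta=\gamma$. Write $\hat c=\Phi\hat w$, $\sigma^2=\mathbb E\,\delta(\hat w)^2$ and $\omega=(1-\gamma)^2\lambda^2/(4k)$. Run (2) on fresh independent transitions.*

*(a) For deterministic step sizes $\alpha_t>0$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, we have $w_t\to\hat w$ almost surely.*

*(b) For the constant step size $\alpha=\omega/(8\chi)$, the average $\bar w=\frac1N\sum_{t<N}w_t$ satisfies*
$$\mathbb E\|\Phi\bar w-\hat c\|_1\le\frac{8\sigma}{1-\gamma}\sqrt{\frac kN}+\frac{8\chi\,(3\|w_0-\hat w\|+\sigma)}{\omega^2N}.$$

## Lower Bounds

Our last theorem addresses three natural questions: whether the priority must be adapted to $\pi$, whether the factor in (4) is needed, and whether the rate in Theorem 4 can be improved.

**Theorem 5.** *Let $\mathcal C=F$.*

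*(a) The solution of (3) at $\beta=0$ does not depend on $\pi$ and makes $\Pi_vY_\gamma$ a contraction for every $\pi$ when $\gamma<1/\sqrt k$. Conversely, for each $k\ge3$ there are an environment, a behavior policy and $k$ features with the following property. For every priority $v$ and every $\gamma>\sqrt{2/k}$, some ergodic target policy gives $\gamma\Pi_vY$ a real eigenvalue greater than $1$.*

*(b) Let $k\ge2$, $\gamma\in(0,1)$ and $C<\frac{1+\gamma}{1-\gamma}\sqrt{(k-1)/2}-1$. There is an ergodic problem with $k$ features with the following property. For every priority that is a function of $\phi(s)$ and makes the projected equation uniquely solvable, some reset gives $\|\hat c-c^*\|_1>C\min_{c\in F}\|c-c^*\|_1$.*

*(c) Let $k$ be even, $\gamma\in[\frac12,1)$, $\sigma_0\ge4$ and $N\ge k\sigma_0^2/(96(1-\gamma)^2)$. For every estimator $\tilde c$ based on $N$ independent transitions, there is a tabular problem with $k$ states, $c_0=e$ and $\sigma\le\sigma_0$ on which*
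$$\mathbb E\|\tilde c-c^*\|_1\ge\frac{\sigma_0}{120(1-\gamma)}\sqrt{\frac kN}.$$

Part (b) concerns priorities that, like ours, depend on the features and are chosen before the reset. Among these, (4) is optimal up to a factor tending to $\sqrt2$ as $k$ grows.

Part (c) matches the leading term of Theorem 4. To account for the first phase, take $T=N$ and output $0$ whenever $\|\bar w\|>2/\lambda$. This never increases the distance to $c^*$ and caps it at $1+2/\lambda$, so the failure event of Theorem 3 contributes only $O(1/N)$.

## Conclusion

The limit on the discount in COP-TD comes from the distribution under which the ratio is trained. Dividing updates by an adapted feature norm lifts that limit for all linear features, and the resulting fixed point has a tight approximation guarantee.

Our study is theoretical, and several questions remain. The bound on $T$ is a polynomial of high degree, and evaluating $\bar v$ uses all $T$ matrices. Our sampling results assume independent transitions and $\gamma<1$, so Theorem 2 is an existence result. It would also be useful to learn the priority and the ratio simultaneously, and to allow the features to change as they do in a deep network.

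## Supplementary Material

We use two standard properties of projections onto closed convex sets. For all $f,f'\in\mathbb R^{\mathcal S}$ and $c\in\mathcal C$,
$$\langle\Pi_vf-f,\Pi_vf-c\rangle_v\le0,\qquad \|\Pi_vf-\Pi_vf'\|_v^2\le\langle\Pi_vf-\Pi_vf',f-f'\rangle_v. \tag{6}$$
In examples we omit the rescaling of features, which does not change $F$. A *free-choice* environment is one in which the action names the next state and $\mu$ is uniform, so that $d_\mu$ is uniform.

### Proof of Proposition 1

(a) Take the free-choice environment on $\{1,2\}$ with $\phi(s)=s$, and let $\pi$ always choose state $2$. The fixed-point equation is $\frac52w=3\gamma w+\frac32(1-\gamma)$. Hence $w=3(1-\gamma)/(5-6\gamma)$.

(b) Take the free-choice environment on $\{-2,-1,1,2\}$, and let $\pi$ move from $s$ to $-2\operatorname{sign}(s)$. The KL projection maximizes the concave function $\theta'\mapsto\mathbb E[(Y_\gamma c_\theta)\log c_{\theta'}]$. It therefore solves
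$$\mathbb E[s\,c_{\theta'}(s)]=-2\gamma\,\mathbb E[\operatorname{sign}(s)\,c_\theta(s)]$$
and clips $\theta'$ to $[-1,1]$.

The map $\theta\mapsto\theta'$ is continuous and sends every nonzero $\theta$ to a nonzero number of the opposite sign. The only possible limit of an orbit is thus $0$. The derivative at $0$ is $-2\gamma\,\mathbb E|s|/\mathbb Es^2=-6\gamma/5<-1$. So $|\theta'|>|\theta|$ for all small $\theta\ne0$, and no nonzero orbit converges. ∎

### Proof of Lemma 1

Since $s'\sim d_\mu$,
$$x^\top B_\beta(M)x=\|g\|_v^2-\beta\,\mathbb E[\rho\,m(s)(vg)(s')^2].$$
By $mv=1$, $\mathbb E[\rho|s]=1$ and (1), the expected square in the statement equals
$$\|f\|_v^2-2\sqrt\beta\,\langle g,Yf\rangle_v+\beta\,\mathbb E[\rho\,m(s)(vg)(s')^2].$$
Adding the two expressions gives $Q_v(g,f)$. ∎

### Proof of Proposition 2

Let $G$ be the bracket in (5), evaluated at a matrix $M$ and one transition. Its mean is $\bar G(M)=M^{-1}-B_\beta(M)$. Let $R=k^2/((1-\beta)^2\lambda^2)$, and note that $R\ge k$. We first record three facts that will be used again for Theorem 3.

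**Lemma 2.** *Let $M\succeq I$, $\beta\in[0,1)$ and $0<\eta\le1$. Then*

*(i) $M+\eta G\succeq I$;*

*(ii) $\langle M,\bar G(M)\rangle=k-(1-\beta)\mathbb Em\le k\big(1-\sqrt{\|M\|/R}\big)$;*

*(iii) $\mathbb E\|G\|^2\le3k+2\chi\|M\|$.*

*Proof.* (i) Two applications of Cauchy–Schwarz give, at every state and for every $x$,
$$(x^\top\phi)^2\le(x^\top M^{-1/2}x)(\phi^\top M^{1/2}\phi)\le(x^\top M^{-1/2}x)\,\|\phi\|\,m .$$
Thus $m\psi\psi^\top\preceq M^{-1/2}$, and $M+\eta G\succeq M+\eta(M^{-1}-M^{-1/2})$. An eigenvalue $z\ge1$ of $M$ gives the right side the eigenvalue $z-\eta(\sqrt z-1)/z\ge z-\sqrt z+1\ge1$.

(ii) The equality follows from $\psi^\top M\psi=1$, and holds for every $M\succ0$. Write $M=\sum_iz_iu_iu_i^\top$ with orthonormal $u_i$. Jensen's inequality for the Euclidean norm gives
$$\mathbb Em\ge\Big(\sum_iz_i\big(\mathbb E|u_i^\top\phi|\big)^2\Big)^{1/2}\ge\lambda\sqrt{\operatorname{tr}M}\ge\lambda\sqrt{\|M\|}.$$

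(iii) Write $G=G^+-G^-$ with $G^-=m(s')\psi(s')\psi(s')^\top$. Both parts are positive semidefinite, so $\|G\|^2\le\|G^+\|^2+\|G^-\|^2$. Since $m\ge\|\phi\|$, we have $\|\psi\|\le1$ and $\|G^-\|\le1$. Finally, $\|G^+\|^2\le2k+2\rho^2m(s)^2$ and $m^2\le\|M\|$. ∎

Consider the nonempty compact convex set $\mathcal K=\{M\succeq I:\|M\|\le5R\}$. The map $\bar G$ is continuous on $\mathcal K$, so $\|\bar G\|\le J$ there for some $J>0$. Choose $0<\eta\le\min\{1,R/J,2k/J^2\}$ and let $\Psi(M)=M+\eta\bar G(M)$.

Taking expectations in (i) gives $\Psi(M)\succeq I$. If $\|M\|\le4R$, then $\|\Psi(M)\|\le5R$. If $\|M\|\ge4R$, then (ii) gives
$$\|\Psi(M)\|^2\le\|M\|^2-2\eta k+\eta^2J^2\le\|M\|^2 .$$
So $\Psi$ maps $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, which solves (3).

For any solution $M\succ0$, the equality in (ii) gives $\mathbb Em=k/(1-\beta)$. For every $M\succ0$, Cauchy–Schwarz gives
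$$\|v_M\,\Phi x\|_\infty^2\le x^\top M^{-1}x. \tag{7}$$
Combining Lemma 1, (3) and (7) yields $Q_{v_M}(g,f)\ge\|v_Mg\|_\infty^2$. This is Definition 2 with $\Gamma=\mathbb Em$. ∎

### Proof of Theorem 1

(a) The quadratic $t\mapsto Q_v(g,tf)$ is nonnegative, so
$$\sqrt\beta\,\langle g,Yf\rangle_v\le\|g\|_v\|f\|_v\qquad(g\in F,\ f\in\mathbb R^{\mathcal S}).$$
Let $g=\Pi_vY_\gamma c-\Pi_vY_\gamma c'$, which lies in $F$. By (6),
$$\|g\|_v^2\le\gamma\langle g,Y(c-c')\rangle_v\le\kappa\|g\|_v\|c-c'\|_v .$$
This proves (a), using only $Q_v\ge0$. The modulus has the same form as that of emphatic TD (Hallak et al. 2016).

(b) Let $Z=\mathbb E[1/v]$, $L=\sqrt{\Gamma/(1-\kappa^2)}$ and $\mathcal E(g)=\langle g,(I-\gamma Y)g\rangle_v$. Cauchy–Schwarz gives $\|g\|_1^2\le Z\|g\|_v^2$. Hence, for $g\in F$,
$$2\mathcal E(g)=Q_v(g,\kappa g)+(1-\kappa^2)\|g\|_v^2\ge\frac Z\Gamma\|vg\|_\infty^2+\frac{1-\kappa^2}{Z}\|g\|_1^2. \tag{8}$$
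By the arithmetic–geometric mean inequality, $\mathcal E(g)\ge\|vg\|_\infty\|g\|_1/L$.

Fix $c\in\mathcal C$, and put $g=\hat c-c$ and $r=Y_\gamma c-c$. Then $\hat c-Y_\gamma\hat c=(I-\gamma Y)g-r$. Since $\hat c=\Pi_vY_\gamma\hat c$, (6) gives
$$\mathcal E(g)\le\langle g,r\rangle_v\le\|vg\|_\infty\|r\|_1 .$$
Therefore $\|g\|_1\le L\|r\|_1$. Also $r=(I-\gamma Y)(c^*-c)$, so $\|r\|_1\le(1+\gamma)\|c-c^*\|_1$ by (1). The triangle inequality proves (b).

(c) We use the usual on-policy argument. By Pythagoras, $\|\hat c-c^*\|_v^2=\|\hat c-\Pi_vc^*\|_v^2+\|\Pi_vc^*-c^*\|_v^2$. Since $\Pi_vc^*=\Pi_vY_\gamma c^*$, part (a) bounds the first term by $\kappa^2\|\hat c-c^*\|_v^2$.

For (4), take $\beta=\gamma$ and $\Gamma=k/(1-\gamma)$. Then $\kappa^2=\gamma$ and $L=\sqrt k/(1-\gamma)$. ∎

### Proof of Theorem 2

(a) For each $\beta\in[\frac12,1)$, rescale a solution of (3) to a matrix $M_\beta$ of trace one. Since $B_\beta(tM)=t^{-1/2}B_\beta(M)$, we still have $B_\beta(M_\beta)\succeq0$.

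We claim that $\max m/\min m$ is bounded uniformly in $\beta$. Write $m_*=\min m$. Nonnegativity of the trace of $B_\beta(M_\beta)$ gives
$$\beta\sum_{s,s'}d_\mu(s)P_\pi(s'|s)\frac{m(s)\|\phi(s')\|^2}{m(s')^2}\le\mathbb E\frac{\|\phi\|^2}{m}\le\frac1{m_*}.$$
Call $(s,s')$ an edge if $P_\pi(s'|s)>0$, and let $\theta\in(0,1)$ be the minimum of $\frac12d_\mu(s)P_\pi(s'|s)\|\phi(s')\|^2$ over edges. Keeping one term of the sum shows that, on every edge,
$$\frac{m(s)}{m_*}\le\frac1\theta\Big(\frac{m(s')}{m_*}\Big)^2 .$$
Every state has a path of length less than $|\mathcal S|$ to a minimizer of $m$. Iterating backward along that path gives $m(s)/m_*\le\theta^{-2^{|\mathcal S|}}$, which proves the claim.

Let $M$ be a subsequential limit of $M_\beta$ as $\beta\to1$. It has trace one and $\Phi$ has rank $k$, so its function $m$ is positive somewhere. By the claim, $m$ is positive everywhere. Continuity then gives $B_1(M)\succeq0$. By Lemma 1, $Q_v\ge0$ with $\beta=1$, and the proof of Theorem 1(a) applies.

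(b) Choose $j\ge1$ such that all entries of $P_\pi^j$ are positive. Given $c,c'$, let $f_i=(\Pi_vY)^ic-(\Pi_vY)^ic'$. Then $f_i\in F$ for $i\ge1$, and $\mathbb Ef_j=0$.

By (6), $\|f_{i+1}\|_v^2\le\langle f_{i+1},Yf_i\rangle_v$, so $Q_v(f_{i+1},f_i)\le\|f_i\|_v^2-\|f_{i+1}\|_v^2$. Summing and applying Lemma 1,
$$W:=\sum_{i<j}\mathbb E\Big[\rho\,m(s)\big((vf_i)(s)-(vf_{i+1})(s')\big)^2\Big]\le\|f_0\|_v^2-\|f_j\|_v^2 .$$

Regard $W$ as a quadratic form on the finite-dimensional space of all tuples $(f_0,\dots,f_j)$ with $\mathbb Ef_j=0$. If $W=0$, then $(vf_i)(s)=(vf_{i+1})(s')$ on every edge. Any two states are joined by a path of length $j$, so $vf_j$ is constant. The constant is zero because $\mathbb Ef_j=0$. Every state has a successor, so $f_{j-1},\dots,f_0$ vanish in turn.

Thus $W$ is positive definite, and $W\ge\varepsilon\|f_0\|_v^2$ for some $\varepsilon\in(0,1)$ independent of $c,c'$. We conclude that $\|f_j\|_v^2\le(1-\varepsilon)\|f_0\|_v^2$. The remaining claims follow from Banach's theorem and $Y(d_\pi/d_\mu)=d_\pi/d_\mu$. ∎

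### Proof of Theorem 3

We show that the iterates stay bounded, so that their average increment is small. The same principle is used to recover primal solutions from dual subgradient methods (Nedić and Ozdaglar 2009).

By Lemma 2(i), $M_t\succeq I$ for all $t$. The rule is therefore well defined, and $\bar v\|\phi\|\le1$. Let $G_t$ be the bracket in (5), let $\xi_t=G_t-\bar G(M_t)$, and let $\tau$ be the first $t$ with $\|M_t\|>2R$. Write $\mathbb E_t$ for expectation given the first $t$ transitions. On $\{t<\tau\}$, Lemma 2(iii) gives
$$\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|G_t\|^2\le b:=7\chi R .$$

*Boundedness.* Let $U(M)$ be the squared distance from $M$ to the ball of radius $R$ about the origin. Comparing $M_{t+1}$ with the point of that ball nearest to $M_t$,
$$U(M_{t+1})\le U(M_t)+2\eta\big(1-R/\|M_t\|\big)_+\langle M_t,G_t\rangle+\eta^2\|G_t\|^2 .$$
The middle term has nonpositive conditional mean by Lemma 2(ii). Since $U(M_0)=0$, we get $\mathbb EU(M_{T\wedge\tau})\le T\eta^2b$. Markov's inequality gives $\Pr(\tau\le T)\le T\eta^2b/R^2=256R^2b/T$.

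*Noise.* With sums over $t<T\wedge\tau$, consider the three inequalities
$$\Big\|\frac1T\sum\xi_t\Big\|\le\frac1{8R},\qquad \frac1T\sum\langle M_t,\xi_t\rangle\le\frac14,\qquad \frac\eta{2T}\sum\|G_t\|^2\le\frac14 .$$
The first two left sides have second moments at most $b/T$ and $4R^2b/T$, by orthogonality of martingale increments. Each of these two inequalities therefore fails with probability at most $64R^2b/T$. The third fails with probability at most $2\eta b=32R^2b/T$.

Hence all three hold, and $\tau>T$, except with probability $416R^2b/T\le3000\chi R^3/T$. We work on this event. In the rest of the proof, $\mathbb E$ averages only over $d_\mu$.

*The margin.* Let $H=\frac1T\sum_{t<T}M_t^{-1}\succeq I/(2R)$ and $\bar B=\frac1T\sum_{t<T}B_\beta(M_t)$. Summing (5),
$$H-\bar B=\frac{M_T-M_0}{\eta T}-\frac1T\sum_{t<T}\xi_t\preceq\Big(\frac1{8R}+\frac1{8R}\Big)I\preceq\frac H2 .$$
For $g=\Phi x$, linearity of $Q_v$ in $v$, Lemma 1, (7) and convexity give
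$$Q_{\bar v}(g,f)\ge x^\top\bar Bx\ge\tfrac12x^\top Hx\ge\frac1{2T}\sum_{t<T}\|v_{M_t}g\|_\infty^2\ge\tfrac12\|\bar vg\|_\infty^2 . \tag{9}$$

*The mass.* Sum the identities $\|M_{t+1}\|^2-\|M_t\|^2=2\eta\langle M_t,G_t\rangle+\eta^2\|G_t\|^2$ and divide by $2\eta T$. Using $\|M_0\|^2=k$ and Lemma 2(ii),
$$\frac{1-\beta}T\sum_{t<T}\mathbb Em_t\le k+\frac k{32R^2}+\frac14+\frac14\le2k .$$
By convexity, $1/\bar v\le\frac1T\sum_{t<T}m_t$, so $\mathbb E[1/\bar v]\le2k/(1-\beta)$. Together with (9), this gives Definition 2 with $\Gamma=4k/(1-\beta)$. ∎

### Proof of Theorem 4

Here $\kappa^2=\gamma$, $\Gamma=4k/(1-\gamma)$, $Z\le2k/(1-\gamma)$ and $L=2\sqrt k/(1-\gamma)$. Let
$$A=\mathbb E\big[v(s')\phi(s')(\phi(s')-\gamma\rho\,\phi(s))^\top\big].$$
Then $x^\top Ax=\mathcal E(\Phi x)\ge\omega\|x\|^2$ by (8).

Put $x_t=w_t-\hat w$. The update direction has conditional mean $-Ax_t$ and norm at most $|\delta(w_t)|$. The difference $\delta(w_t)-\delta(\hat w)$ has conditional root mean square at most $2\sqrt\chi\,\|x_t\|$. Hence
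$$\mathbb E_t\,\delta(w_t)^2\le2\sigma^2+8\chi\|x_t\|^2, \tag{10}$$
$$\mathbb E_t\|x_{t+1}\|^2\le(1-2\alpha_t\omega+8\chi\alpha_t^2)\|x_t\|^2+2\alpha_t^2\sigma^2. \tag{11}$$

(a) We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le(1+a_t)X_t-D_t+b_t$ with $\sum(a_t+b_t)<\infty$, then almost surely $X_t$ converges and $\sum D_t<\infty$. Applied to (11), it shows that $\|x_t\|^2$ converges and $\sum\alpha_t\|x_t\|^2<\infty$. The limit is therefore zero.

(b) With $\alpha=\omega/(8\chi)$, (11) gives
$$\mathbb E\|x_t\|^2\le(1-\alpha\omega)^t\|x_0\|^2+\frac{\sigma^2}{4\chi}.$$
By (10), $\sum_{t<N}\mathbb E\,\delta(w_t)^2\le4N\sigma^2+\|x_0\|^2/\alpha^2$.

Write $x_{t+1}=x_t-\alpha Ax_t+\alpha\zeta_t$, where the $\zeta_t$ are martingale differences, and let $\bar\zeta=\frac1N\sum_{t<N}\zeta_t$. As in Polyak and Juditsky (1992),
$$\bar w-\hat w=A^{-1}\bar\zeta+\frac{A^{-1}(x_0-x_N)}{\alpha N}. \tag{12}$$

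Let $A_s$ be the symmetric part of $A$, and define the Hilbert norm $|y|_*^2=\frac Z{2\Gamma}\,y^\top A_s^{-1}y$. The first term on the right of (8) gives $(v(s)\phi(s)^\top x)^2\le\frac{2\Gamma}Zx^\top A_sx$ for all $x$. Equivalently,
$$|v(s)\phi(s)|_*\le1\quad\text{for every }s.$$
For $x=A^{-1}y$ we have $x^\top A_sx=x^\top y$, so Cauchy–Schwarz gives $x^\top A_sx\le y^\top A_s^{-1}y$. The second term on the right of (8) then yields
$$\|\Phi A^{-1}y\|_1\le2L\,|y|_* .$$
These two bounds and orthogonality of the $\zeta_t$ imply
$$\mathbb E\|\Phi A^{-1}\bar\zeta\|_1\le\frac{2L}N\Big(\sum_{t<N}\mathbb E\,\delta(w_t)^2\Big)^{1/2}\le\frac{4L\sigma}{\sqrt N}+\frac{2L\|x_0\|}{\alpha N}.$$

For the second term of (12), use $\|\Phi A^{-1}y\|_1\le\|y\|/\omega$ and $\mathbb E\|x_N\|\le\|x_0\|+\sigma/2$. It contributes at most $(2\|x_0\|+\sigma/2)/(\omega\alpha N)$. Adding the two contributions and using $2L\le1/\omega$ proves the claim. ∎

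### Proof of Theorem 5

We use Khinchin's inequality with the constant of Szarek (1976): if $x$ is uniform on $\{\pm1\}^j$, then $\mathbb E|z^\top x|\ge\|z\|/\sqrt2$ for all $z\in\mathbb R^j$.

**(a)** The first claim is essentially Lewis's projection bound. At $\beta=0$, Proposition 2 gives $\|vg\|_\infty\le\|g\|_v$ on $F$ and $\mathbb E[1/v]=k$. Hence
$$\langle g,Yf\rangle_v\le\|vg\|_\infty\|f\|_1\le\sqrt k\,\|g\|_v\|f\|_v,$$
and (6) gives the modulus $\gamma\sqrt k$.

For the converse, take the free-choice environment on $\{\pm1\}^k$ with $\phi(x)=x$. Given $v$, let $\tilde v(x)=(v(x)+v(-x))/2$ and $\Sigma=\mathbb E[v\,xx^\top]=\mathbb E[\tilde v\,xx^\top]$. Since $\mathbb E[\tilde v\,x^\top\Sigma^{-1}x]=k$, some state $u$ has $\tilde v(u)\,u^\top\Sigma^{-1}u\ge k$. Put $z=\Sigma^{-1}u$ and $f=\Phi z$. Then $\tilde v(u)\|z\|\ge\sqrt k$, so $\tilde v(u)\|f\|_1\ge\sqrt{k/2}$.

Let $\pi$ choose a uniform state with probability $p$. Otherwise it moves to $u$ if $f(x)>0$, and to $-u$ if not. The positive and negative parts of $f$ both have mean $\|f\|_1/2$, so
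$$\Pi_vYf=\Phi\Sigma^{-1}\mathbb E[\rho f(s)v(s')\phi(s')]=(1-p)\,\tilde v(u)\|f\|_1\,f .$$
The corresponding eigenvalue of $\gamma\Pi_vY$ is at least $\gamma(1-p)\sqrt{k/2}$, which exceeds $1$ for small $p>0$.

**(b)** Let $j=k-1$ and $p\in(0,\frac12)$. States are pairs $(x,y)\in\{\pm1\}^j\times\{0,1\}$ with features $(1,x)$. Under $d_\mu$, $x$ is uniform and, independently, $y=1$ with probability $p$. There is a single action. With probability $p$ the chain restarts from $d_\mu$. Otherwise $(x,0)$ stays in place and $(x,1)$ moves to $(-x,1)$. This chain is ergodic with stationary distribution $d_\mu$, so $Ye=e$.

For a nonzero odd function $h$ on the cube, let $f_h(x,y)=h(x)y/p$. Then
$$\|f_h\|_1=\|h\|_1,\qquad \mathbb E[f_h\,|\,x]=h,\qquad Yf_h=-(1-p)f_h .$$
For small $\varepsilon>0$, $c_0=e+\varepsilon f_h$ is a valid reset, and
$$c^*=e+\varepsilon\vartheta f_h,\qquad \vartheta=\frac{1-\gamma}{1+\gamma(1-p)}.$$
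The distance from $c^*$ to $F$ is positive and at most $\varepsilon\vartheta\|h\|_1$.

For $g\in F$, the product $vg$ depends only on $x$. Hence $\hat c=e+\varepsilon\mathcal Th$, where $\mathcal Th\in F$ is the unique solution of
$$\langle g,(I-\gamma Y)\mathcal Th\rangle_v=(1-\gamma)\langle g,h\rangle_v\qquad\text{for all }g\in F.$$
The map $\mathcal T$ is linear. The coordinate functions satisfy $\mathbb E[Yx_i\,|\,x]=(1-p)(1-2p)x_i$, so whatever the priority,
$$\mathcal Tx_i=\nu x_i,\qquad \nu=\frac{1-\gamma}{1-\gamma(1-p)(1-2p)} .$$

For $u\in\{\pm1\}^j$, let $h_u=2^{j-1}(\mathbf 1_{u}-\mathbf 1_{-u})$, so that $\|h_u\|_1=1$. Write $\mathcal Th_u=a_u+z_u^\top x$. For uniform $u$ we have $\mathbb E_u[u_ih_u]=x_i$. Applying $\mathcal T$, reading off the coefficient of $x_i$ and summing over $i$ gives $\mathbb E_u[u^\top z_u]=\nu j$. So some $u$ has $\|z_u\|\ge\nu\sqrt j$.

Taking the odd part of a function does not increase $\|\cdot\|_1$, so $\|\mathcal Th_u\|_1\ge\nu\sqrt{j/2}$. For the reset defined by $h_u$,
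$$\frac{\|\hat c-c^*\|_1}{\min_{c\in F}\|c-c^*\|_1}\ge\frac{\|\hat c-c^*\|_1}{\varepsilon\vartheta}\ge\frac\nu\vartheta\sqrt{\frac j2}-1 .$$
As $p\to0$, $\nu/\vartheta\to(1+\gamma)/(1-\gamma)$, which proves the claim.

**(c)** We use the hypercube method of Assouad (1983). Set
$$p=1-\gamma,\qquad q=\frac{8p^2}{\sigma_0^2}\le\frac18,\qquad \varepsilon^2=\frac k{48Nq}\le\frac14 .$$
Split the $k$ states into pairs, and let $z\in\{\pm1\}^k$ take opposite signs within each pair. There are three actions. Action $0$ stays in place, and actions $\pm$ move to $s'$ with probability $(1\pm\varepsilon z(s'))/k$. The behavior policy takes each of $\pm$ with probability $q$. The target policy takes $+$ with probability $p$ and $0$ otherwise. For every $z$, $d_\mu$ is uniform.

We have $Yc=(1-p)c+p(\mathbb Ec)(e+\varepsilon z)$, so
$$c^*=e+tz,\qquad t=\frac{\gamma\varepsilon}{1+\gamma}\ge\frac\varepsilon3 .$$
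Also $\chi\le\frac43+p^2/q\le\sigma_0^2/4$. In the tabular case $\delta(\hat w)=\gamma\big(\rho c^*(s)-\mathbb E[\rho c^*(s)\,|\,s']\big)$. Since $c^*\le2$, this gives $\sigma^2\le4\chi\le\sigma_0^2$.

Suppose $z$ and $z'$ differ on one pair. Under either action $\pm$, the KL divergence between the next-state laws is at most their chi-square divergence, which is $8\varepsilon^2/(k(1-\varepsilon^2))\le32\varepsilon^2/(3k)$. The KL divergence between the laws of the samples is then at most $2qN\cdot32\varepsilon^2/(3k)=4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any estimate, the errors on that pair under $z$ and $z'$ sum to at least $4t/k$. The average of the two expected errors on the pair is therefore at least $t/k$. Averaging over $z$ and summing over the $k/2$ pairs, some $z$ has
$$\mathbb E\|\tilde c-c^*\|_1\ge\frac t2\ge\frac\varepsilon6\ge\frac{\sigma_0}{120(1-\gamma)}\sqrt{\frac kN}.\qquad∎$$
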